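# Local Penalties Give Unfolded Distributed Optimization Cube-Root Depth on a Random Least-Squares Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep unfolding accelerates distributed quadratic programming by learning the penalty parameters of a consensus solver. This paper studies how large that acceleration can be for DistributedQP when the matrices are fixed and the right-hand side varies. We consider full consensus, no inequality constraints and exact arithmetic. First, we show that scalar node-local penalties can make the solver execute any polynomially bounded linear register program in the local Hessians, with logarithmic overhead. We then consider least squares in $n$ unknowns, with measurements from two random orthonormal frames and one measurement per node. With high probability, an open-loop schedule using four penalty values solves every right-hand side to inverse-polynomial accuracy in $O(n^{1/3}\log^4 n)$ layers. A policy chosen without seeing the matrix needs $\Omega(n/\log n)$ layers. The exponent $1/3$ is optimal among open-loop and closed-loop policies with a bounded number of bits per node and layer. For open-loop schedules of unlimited precision, we prove only the lower exponent $1/4$. Finally, we construct an $N$-node problem on which a local schedule needs $O(\log^3N)$ layers, while every shared policy driven by local norms and inner products needs $\Omega(N)$. The schedules are constructed directly, and we do not claim that training finds them.

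## 1 Introduction

Many applications of quadratic programming (QP) repeatedly solve problems that share their matrices. In model predictive control the initial state changes, and in estimation the sensor readings change. When the data are spread over a network, each iteration costs a round of communication. It is then worthwhile to spend offline effort on reducing the number of iterations.

Saravanos et al. (2025) pursue this goal by unfolding DistributedQP, a consensus method based on the Alternating Direction Method of Multipliers (ADMM). Their learned solver, DeepDistributedQP, needs 1.5–3.5 times fewer iterations than its hand-tuned counterpart. They also find that *local* policies, which have separate weights at each node, outperform *shared* ones. The difference is clearest on a control problem with fixed matrices.

These findings leave open what penalty learning can ultimately achieve. Each node controls only one consensus penalty per layer, so a constant-factor gain might seem the natural limit. We show that the gain can be polynomial on typical instances of a random model and exponential on a designed instance. The reason is that local penalties decide which nodes exchange their residuals and which keep them. A schedule can therefore both store a preconditioner and apply it.

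**Contributions.** All results concern the full-consensus case without inequality constraints, in exact arithmetic.

- First, we prove a **simulation theorem**: local schedules execute polynomially bounded linear register programs with logarithmic overhead (Theorem 1).
- Then, we construct schedules of depth $O(n^{1/3}\log^4n)$ for a random two-frame least-squares model with one measurement per node. Designed networks with $C\log n\le N\le n^2$ nodes reach depth $O((n^2/N)^{1/3}\log^4 n)$ on the same model (Theorem 2).
- We give an explicit problem with an **exponential separation** between local open-loop schedules and shared closed-loop policies that observe local inner products. It holds at unlimited precision (Theorem 3).
- Finally, we show that the depths in Theorem 2 are **optimal up to logarithms** for policies with a bounded number of bits per node and layer (Theorem 4 and Corollary 1).

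## 2 Related Work

**Learning-to-optimize for ADMM.** Parameters have been learned for centralized QP solvers (Ichnowski et al., 2021; Sambharya and Stellato, 2024) and for distributed ADMM (Noah and Shlezinger, 2024; Saravanos et al., 2025; Kuperman et al., 2026). The available guarantees concern generalization or asymptotic convergence, the latter recently for per-constraint relaxation (Lin et al., 2026). To our knowledge, these works do not determine the order of the smallest achievable depth.

**Oracle lower bounds.** Chain constructions give worst-case bounds for first-order and distributed methods (Nesterov, 2004; Arjevani and Shamir, 2015). Theorem 3 uses such a chain. Braverman et al. (2020) show that nearly $n$ matrix-vector products are needed to solve linear systems, using Wishart matrices. Dereziński et al. (2026) and Shamir (2026) give bounds in terms of the condition number. These bounds concern solvers that have not been trained on the matrix, which is why Theorem 2 does not contradict them.

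**Offline information.** Pan et al. (2026) study how many stored solutions a warm-started gradient method needs. Trade-offs between advice and queries go back at least to Yao (1990). Our lower bound serves to certify the constructions. It combines the standard device of guessing the advice with the conditional-invariance method of Braverman et al. (2020).

**Tools for the constructions.** We use heavy-ball smoothing (Polyak, 1964), coarse correction of small eigenvalues as in deflation (Nicolaides, 1987), and parallel prefix sums (Brent and Kung, 1982). Computing with a few registers through products of matrices is in the spirit of Ben-Or and Cleve (1992). The new steps are to realize such computations through ADMM penalties, and to synthesize the coarse solver from the measurements themselves.

## 3 Distributed Quadratic Programming

### 3.1 Problem Formulation

For $Q_i\succ0$ and $q_i\in\mathbb R^n$, consider the consensus problem (Boyd et al., 2011)

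$$
\min\ \sum_{i=1}^N \tfrac12x_i^\top Q_ix_i+q_i^\top x_i\quad\text{s.t.}\quad x_i=w,\quad i=1,\dots,N. \tag{1}
$$

Its solution is $w^*=-H^{-1}q$, where $H=\sum_iQ_i$ and $q=\sum_iq_i$. Starting from $w^0=y_i^0=0$, a layer of DistributedQP performs

$$
\begin{aligned}
x_i^{k+1}&=(Q_i+\mu_i^kI)^{-1}(\mu_i^kw^k-y_i^k-q_i),\\
w^{k+1}&=\alpha^k\frac{\sum_i\mu_i^kx_i^{k+1}}{\sum_i\mu_i^k}+(1-\alpha^k)w^k,\\
y_i^{k+1}&=y_i^k+\mu_i^k\big(\alpha^kx_i^{k+1}+(1-\alpha^k)w^k-w^{k+1}\big),
\end{aligned}\tag{2}
$$

with $\mu_i^k>0$ and $\alpha^k\in[1,2)$. After $K$ layers, we measure $\mathrm{err}=\|w^K-w^*\|/\|w^*\|$. The progress metric of Saravanos et al. (2025) is $\min\{\mathrm{err},1\}$.

### 3.2 Policy Classes

A *schedule*, or local open-loop policy, is a list of values $\mu_i^k,\alpha^k$. It may depend on the $Q_i$ but not on the $q_i$.

The *observation* of node $i$ consists of all inner products among $q_i$ and the vectors $w^l,x_i^l,y_i^l,Q_ix_i^l$ computed so far. This includes the residual norms used by DeepDistributedQP. A *closed-loop policy* chooses the parameters as measurable functions of its weights $\theta$ and the observations of all nodes. It is *shared* if every node obtains its penalty by applying the same function to its own observation and to an arbitrary signal common to all nodes.

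### 3.3 A Random Least-Squares Model

Let $n=2m$ be a power of two. Let $F_1,F_2\in\mathbb R^{m\times n}$ be independent, uniformly random matrices with orthonormal rows, which we call frames. Stack them into a square matrix $A$ with rows $a_j^\top$. The matrix is drawn once, and for varying $b\ne0$ we solve

$$
\min_w\ \tfrac12\|Aw-b\|^2+\tfrac\lambda2\|w\|^2,\qquad 0<\lambda\le n^{-4}.
$$

**Definition 1 (Frame network).** Partition the rows into fixed sets $I_1,\dots,I_N$, each empty or contained in one frame. Set

$$
Q_i=R_i+\sum_{j\in I_i}a_ja_j^\top,\qquad q_i=-\sum_{j\in I_i}b_ja_j .
$$

The matrices $R_i\succ0$ are nonrandom, sum to $\lambda I$, and are multiples of $I$ whenever $I_i\neq\emptyset$. The *standard network* has $N=n$, $I_i=\{i\}$ and $R_i=n^{-5}I$.

Throughout, $\nu$ is a fixed positive integer. The positive constants $c,C$ may change between occurrences, and in upper bounds they may depend on $\nu$. "With high probability" means with probability tending to one as $n\to\infty$.

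## 4 The Power of Local Schedules

### 4.1 Layers as a Register Machine

**Definition 2 (Register program).** A program acts on registers $v_1,\dots,v_g\in\mathbb R^n$, initialized to $(q,0,\dots,0)$. Each of its $L$ instructions has one of the forms

$$
v_j\leftarrow tv_j,\qquad v_j\leftarrow v_j+v_l,\qquad v_j\leftarrow v_j+\sum_{i\in S}Q_iv_l,
$$

where $t\in\{0,-1,2,\frac12\}$, $j\ne l$ and $S\subseteq\{1,\dots,N\}$. Its output $v_{\rm out}$ is the final value of $v_1$. It is *$M$-bounded* if $L\le M$ and every block of consecutive instructions has operator norm at most $M$ for the norm $\sum_j\|v_j\|$.

**Theorem 1 (Simulation by local penalties).** *For every $g$ there is a constant $C$ with the following property. Suppose $C\le N\le M$ and $M^{-1}I\preceq Q_i\preceq MI$ for all $i$. For every $M$-bounded program with $g$ registers and $L$ instructions, there is a schedule of depth $K\le C(L+1)\log M$ such that*

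$$
\|w^K-v_{\rm out}\|\le M^{-1}\sum_i\|q_i\|\qquad\text{for all }q_1,\dots,q_N.
$$

*The schedule uses $\alpha^k\in\{1,\frac43,\frac32\}$ and four penalty values in $[M^{-C},M^C]$ that depend only on $M$ and $g$.*

The registers are stored in the local residuals of a few nodes. The proof is given in Appendix A.

### 4.2 Cube-Root Depth

**Theorem 2 (Fast schedules for frame networks).** *In each case below, with high probability over $A$, there is a schedule of the stated depth with $\mathrm{err}\le n^{-\nu}$ for every $b\neq0$.*

*(a) On the standard network, the depth is $O(n^{1/3}\log^4n)$.*

*(b) For each $C\log n\le N\le n^2$, there is a frame network with $N$ nodes on which the depth is $O((n^2/N)^{1/3}\log^4n)$.*

*In both cases the parameters take seven values in $[n^{-C},n^C]$, and these values do not depend on $A$.*

The exponent comes from balancing two costs. Up to logarithms, smoothing removes all but the $s$ lowest eigenmodes in $n/s$ layers. Correcting those modes requires $s^2$ coefficients, and each layer supplies $N$ of them. The sum $n/s+s^2/N$ is smallest at $s\approx(nN)^{1/3}$. The proof is given in Appendix B.

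### 4.3 Local vs Shared Policies

**Theorem 3 (Exponential separation).** *For every sufficiently large power of two $n$, there is an explicit least-squares problem of the form (1), with $n\le N\le7n$ nodes and right-hand side $b\in\mathbb R^n$, such that:*

*(a) A schedule of depth $O(\log^3N)$ has $\mathrm{err}\le n^{-\nu}$ for every $b\ne0$.*

*(b) For $b=e_1$, every shared closed-loop policy of depth $K\le n/2$ has $\mathrm{err}>1/2$, regardless of its size and precision.*

The proof is given in Appendix C.

## 5 Lower Bounds

In this section, we show that the exponent in Theorem 2 cannot be improved at bounded word length. To cover the stochastic policies used in PAC-Bayes bounds, we allow a distribution $\mathcal P$ over the weights. Call $\mathcal P$ *accurate* for $A$ if at least one of the following holds:

- **(W)** For $\mathcal P$-almost every $\theta$, we have $\mathrm{err}\le1/2$ for all $b\neq0$.
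- **(E)** The expected progress satisfies $\mathbb E_{\theta\sim\mathcal P}\,\mathbb E_{b\sim\mathcal N(0,I)}\min\{\mathrm{err},1\}\le n^{-3}$.

A deterministic policy corresponds to a point mass.

**Theorem 4 (Depth versus stored information).** *Before drawing $A$, fix a frame network and, for each depth $K$, a family of closed-loop policies with a prior $\mathcal P_0$ on its weights. With high probability, every accurate $\mathcal P$ of depth $1\le K\le cn/\log n$ satisfies*

$$
\mathbb D_{\rm KL}(\mathcal P\,\|\,\mathcal P_0)\ge c\,n^2/K^2 .
$$

**Corollary 1 (Depth lower bounds).** *For a frame network and a policy architecture fixed in advance, each of the following holds with high probability.*

*(a) An accurate policy chosen independently of $A$ has $K\ge cn/\log n$.*

*(b) An accurate policy with $W$ weights per layer, each from a fixed set of at most $2^\ell$ values, has $K\ge c\,(n^2/(W\ell))^{1/3}$.*

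*(c) On the standard network, a schedule with arbitrary real parameters and $\mathrm{err}\le1/3$ for all $b\neq 0$ has $K\ge c\,(n/\log n)^{1/4}$.*

Local policies with bounded-size feedback networks have $W=O(N)$. For bounded $\ell$, part (b) therefore matches both parts of Theorem 2 up to logarithms. The proofs are given in Appendix D.

## 6 Discussion

**How much can learning gain?** The table summarizes the results for the standard network.

| Policy class | Depth of an accurate policy |
|---|---|
| Closed-loop, chosen independently of $A$ | $\Omega(n/\log n)$ |
| Shared closed-loop, $O(1)$ bits per layer | $\Omega(n^{2/3})$ |
| Local closed-loop, $O(1)$ bits per node and layer | $\Omega(n^{1/3})$ |
| Local open-loop, seven parameter values | $O(n^{1/3}\log^4n)$ suffices |

On this model and at bounded word length, local weights give a polynomial gain over shared ones. Adding feedback to them gains at most a polylogarithmic factor.

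**Limitations.** The schedules depend on the fixed matrix and use a polynomially large range of penalties. We do not analyze rounding errors in the iterates or the training process. The networks in Theorems 2(b) and 3 contain designed auxiliary nodes, whereas Theorem 2(a) uses none. Theorem 4 does not cover priors trained on the same matrix. For open-loop schedules of unlimited precision on the standard network, we only locate the optimal exponent between $1/4$ and $1/3$.

## 7 Conclusion and Future Work

Scalar local penalties are expressive enough to program DistributedQP. On a random least-squares model, this reduces the depth from nearly linear to the cube root of the dimension, which is optimal up to logarithms at bounded word length. Natural next steps are to close the gap for real-valued schedules and to treat inequality constraints whose active set changes with the right-hand side.

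## A Proof of the Simulation Theorem

**Residual form.** Define $r_i=Q_iw+q_i+y_i$ and $J_i=\mu_i(Q_i+\mu_iI)^{-1}$. Since $x_i^+-w=-(Q_i+\mu_iI)^{-1}r_i$, the layer (2) becomes

$$
d:=w^+-w=-\frac{\alpha}{\sum_l\mu_l}\sum_lJ_lr_l,\qquad r_i^+=r_i-\alpha J_ir_i+(Q_i-\mu_iI)d. \tag{3}
$$

Initially $r_i=q_i$. The update preserves $\sum_iy_i=0$, so at all times

$$
\sum_ir_i=Hw+q. \tag{4}
$$

We write $\|r\|=\sum_i\|r_i\|$ and say that node $i$ holds $r_i$.

**Two primitive layers.** Let $M\le\Lambda\le\Xi$ be powers of two, to be fixed below. We define two ideal operations.

- $\mathrm{Send}(S,j,\alpha)$, for $j\notin S$, adds $\alpha\sum_{i\in S}r_i$ to $r_j$ and multiplies each $r_i$ with $i\in S$ by $1-\alpha$. Nothing else changes.
- $\mathrm{Kick}(j)$ adds $d=-(Q_j+\Lambda I)^{-1}r_j$ to $w$ and adds $Q_id$ to every $r_i$.

To realize Send, take $\mu_j=\Xi^2$, $\mu_i=\Xi$ on $S$, and $\mu_i=1/\Xi$ elsewhere. Then $J_i$ is within $M/\Xi$ of $I$ on $S\cup\{j\}$ and within $M/\Xi$ of $0$ elsewhere. Up to errors $O(M^3/\Xi)\|r\|$, we get $d=Q_id=0$, $\mu_id=0$ for $i\ne j$, and $-\mu_jd=\alpha(r_j+\sum_{i\in S}r_i)$. Substituting in (3) gives Send.

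To realize Kick, take $\alpha=1$, $\mu_j=\Lambda$, and $\mu_i=1/\Xi$ elsewhere. Up to errors of the same kind, $d=-J_jr_j/\Lambda$, and the terms $-J_jr_j$ and $-\Lambda d$ in (3) cancel.

Each real layer is thus within $\Lambda^{O(1)}/\Xi$ of its ideal version in operator norm. The ideal layers have norm $O(1)$ once $\Lambda\ge M^2$. Hence a sequence of $O(\log\Lambda)$ real layers is also within $\Lambda^{O(1)}/\Xi$ of its ideal version, provided $\Xi$ is a large enough power of $\Lambda$.

**Ideal instructions.** Assign $g$ nodes to the registers and one node to a *sink*. Call the others *free*. Every instruction begins and ends by sending all free nodes to the sink with $\alpha=1$, which empties them.

Sending a vector $v$ to an empty node produces the pair $((1-\alpha)v,\alpha v)$. With $\alpha=1$, this moves $v$. With $\alpha\in\{\frac43,\frac32\}$, discarding one member into the sink multiplies $v$ by any of $\frac43,-\frac13,\frac32,-\frac12$. Products of these give the factors $2,-1,\frac12,-2$ and $\frac23$, and discarding $v$ gives the factor $0$. To copy $v$, form $(-\frac12v,\frac32v)$ and multiply its members by $-2$ and $\frac23$. Sending a copy to another register performs an addition. The first two instruction types therefore take $O(1)$ ideal layers and are exact.

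For the third type, split $S$ into two parts of size at most $\lceil N/2\rceil$. For each part $S'$, proceed as follows.

1. Move the registers and the sink outside $S'$. There is room because $N\ge C$.
2. Apply Kick at the node $h$ that holds $v_l$.
3. Send the free nodes outside $S'$ to the sink, and then send $S'$ to one of them.
4. Multiply the collected vector by $-\Lambda$, using $O(\log\Lambda)$ layers, and send it to $v_j$.

The vector added in step 4 is $\sum_{i\in S'}Q_i\,\Lambda(Q_h+\Lambda I)^{-1}v_l$. It is within $M^3\|v_l\|/\Lambda$ of the desired one. The kick changes $w$ and each register by at most $M\|v_l\|/\Lambda$.

We add an initial step that sends all nodes to the first register, which then holds $q$. We also add a final step that multiplies $v_1$ by $-\Lambda$ and kicks its node. This adds $v_1$ to $w$, up to an error $M\|v_1\|/\Lambda$.

**Accumulated error.** Put $\delta=M^{-6}$. Choose $\Lambda=M^{O(1)}$ and then $\Xi=\Lambda^{O(1)}$ large enough. For the initial step and each instruction, started from any state $r$, the following are then at most $\delta\|r\|$: the error in the registers, the displacement of $w$, and the final content of the free nodes. The final step has error at most $\delta\|r\|$ in $w$.

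Let $\rho=\sum_i\|q_i\|$. We claim that $\|r\|\le4M\rho$ at the start of every step. This holds initially. Suppose it has held so far. By $M$-boundedness, the registers are within $8M^3\delta\rho$ of their exact values, whose total norm is at most $M\rho$. Also $\|w\|\le8M^2\delta\rho$. Equation (4) determines the sink, and $\|H\|\le M^2$. Hence

$$
\|r\|\le2(M+12M^3\delta)\rho+\rho+8M^4\delta\rho\le4M\rho,
$$

which proves the claim. The output error is at most $20M^3\delta\rho\le\rho/M$. The penalty values used are $1/\Xi,\Lambda,\Xi,\Xi^2$. ∎

## B Proof of the Cube-Root Upper Bound

### B.1 Sketch of Proof

Lemma 1 locates the small eigenvalues of $H$. Lemma 2 reduces the theorem to building an operator that inverts $H$ on the corresponding eigenspace. Lemma 3 shows that weighted products of measurements span all operators on that space.

We use four published estimates. In the first two, $G$ is a $k\times d$ standard Gaussian matrix with $d\le k$.

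- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt k$ (Davidson and Szarek, 2001).
- **(G2)** $\Pr[s_{\min}(G)\le t(\sqrt k-\sqrt{d-1})]\le(Ct)^{k-d+1}+e^{-ck}$ (Rudelson and Vershynin, 2009).
- **(T1)** For fixed $d_1\times d_2$ matrices $M_l$ and independent random signs $\epsilon_l$, we have $\Pr[\|\sum\epsilon_lM_l\|\ge t]\le(d_1+d_2)e^{-t^2/(2v)}$, where $v=\max\{\|\sum M_lM_l^\top\|,\|\sum M_l^\top M_l\|\}$ (Tropp, 2012).
- **(T2)** For independent $d\times d$ matrices $0\preceq X_j\preceq RI$ with $\sum\mathbb EX_j\succeq uI$, we have $\Pr[\lambda_{\min}(\sum X_j)\le u/2]\le de^{-u/(8R)}$ (Tropp, 2012).

### B.2 Necessary Lemmas

Put $Y=F_1F_2^\top$, with singular values $c_1\ge\dots\ge c_m$. Since

$$
AA^\top=\begin{bmatrix}I&Y\\Y^\top&I\end{bmatrix},
$$

the $m$ smallest singular values of $A$ satisfy $\sigma_j^2=1-c_j$, and $\|H\|\le3$. Let $U,U'\in\mathbb R^{m\times s}$ contain the leading $s$ left and right singular vectors of $Y$, and let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_s)$. The corresponding right singular vectors $V\in\mathbb R^{n\times s}$ of $A$ satisfy

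$$
F_1V=U\Sigma/\sqrt2,\qquad F_2V=-U'\Sigma/\sqrt2,\qquad HV=VH_s,\quad H_s:=\Sigma^2+\lambda I. \tag{5}
$$

By orthogonal invariance, each of $U,U',V$ has a uniformly distributed column space. Up to a right orthogonal factor, each therefore has the law of $Z(Z^\top Z)^{-1/2}$ for a standard Gaussian matrix $Z$.

**Lemma 1.** *Let $s\to\infty$ with $s\le n/32$. With high probability, $\sigma_1^2\ge n^{-3}$, $\sigma_{s+1}^2\ge cs^2/n^2$, and the top $s\times s$ block $V_0$ of $V$ satisfies $\|V_0^{-1}\|\le n^2$.*

*Proof.* Write $F_2=(GG^\top)^{-1/2}G$ with $G$ Gaussian. Let $G_0$ be the restriction of $G$ to $\ker F_1$, an $m\times m$ Gaussian matrix. The numbers $1-c_j^2$ are the eigenvalues of $F_2(I-F_1^\top F_1)F_2^\top$. Hence

$$
2\sigma_j^2\ge1-c_j^2\ge s_j(G_0)^2/\|G\|^2,
$$

where $s_j$ denotes the $j$-th smallest singular value. By (G1), $\|G\|\le3\sqrt n$. Applying (G2) with $t=n^{-1/4}$ gives the first claim. Deleting $s$ columns of $G_0$ and applying (G2) with a small constant $t$ gives $s_{s+1}(G_0)\ge cs/\sqrt n$, and thus the second claim. For the third, apply (G2) with $t=n^{-1/4}$ to the top block of $Z$, and use $\|Z\|\le3\sqrt n$. ∎

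Call a number *short* if it is a dyadic rational with $O(\log n)$ binary digits. By Horner's rule on the digits, multiplication by a short scalar takes $O(\log n)$ instructions. So does multiplication by $\sum_it_iQ_i$ with short $t_i$, where positive and negative coefficients are treated separately. Each instruction has norm $O(1)$, so any $O(\log n)$ instructions have norm $n^{O(1)}$. All subroutines reset their scratch registers before use.

**Lemma 2.** *Assume the conclusions of Lemma 1 with $s\ge cn^{1/3}$. Suppose that*

$$
\|B\|\le n^{O(1)},\qquad \|V^\top BV-H_s^{-1}\|\le n^{-\nu-3},
$$

*and that $v'\leftarrow v'+Bv$ is implemented by an $n^{O(1)}$-bounded list of $L_B$ instructions on $O(1)$ registers. If $C\le N\le n^2$ and $Q_i\succeq n^{-7}I$ for all $i$, then a schedule of depth $O\big((\frac ns\log^2n+L_B)\log n\big)$ has $\mathrm{err}\le n^{-\nu}$ for all $b\ne0$.*

*Proof.* Choose a power of two $\eta\le\frac12$ of order $s/n$ with $2\eta^2\le\sigma_{s+1}^2$. Put $\beta=(1-\eta)^2$. The heavy-ball step

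$$
z^+=z-\tfrac12(Hz+q)+\beta(z-z^-)
$$

takes $O(\log n)$ instructions. On an eigenvector of $H$ with eigenvalue $t$, the error evolves by a $2\times2$ companion matrix with characteristic polynomial $\zeta^2-(1+\beta-t/2)\zeta+\beta$. Its roots have modulus at most $1$ for $t\in[0,3]$, and exactly $1-\eta$ for $t\in[2\eta^2,3]$. By Schur triangularization, its $k$-th power has norm at most $Ck$ in the first case and $Ck(1-\eta)^{k-1}$ in the second.

Fix a constant $C'$ and run $T=O(\frac ns\log n)$ steps from zero momentum. This multiplies the error by $\phi(H)$, where $|\phi|\le n$ on $[0,3]$ and $|\phi|\le n^{-C'}$ on $[2\eta^2,3]$.

The program starts from $z=0$ and runs $T$ steps. It then sets $z\leftarrow z-B(Hz+q)$, resets the momentum, and runs $T$ more steps. Its error operator is $\mathcal E=\phi(H)(I-BH)\phi(H)$. Since $\|\phi(H)-V\phi(H_s)V^\top\|\le n^{-C'}$, a large enough $C'$ gives

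$$
\|\mathcal E\|\le n^2\|I-V^\top BVH_s\|+O\big(n^{1-C'}(1+\|B\|)\big)\le\tfrac12n^{-\nu}.
$$

The companion bounds and the hypothesis on $B$ show that the program is $n^{O(1)}$-bounded. Moreover, $\sum_i\|q_i\|\le\sqrt n\|b\|$ and $\|w^*\|\ge\|A^\top b\|/3\ge n^{-2}\|b\|$. Theorem 1, with $M$ a sufficiently large fixed power of $n$, completes the proof. ∎

**Lemma 3.** *Let $s=\lceil n^{2/3}\rceil$ and $J=\lceil Cn^{1/3}\log^2n\rceil$. With high probability over $A$, there are diagonal sign matrices $E_1,\dots,E_J$ such that every $X\in\mathbb R^{s\times s}$ can be written as*

$$
X=\sum_{j=1}^JU^\top E_jY\,\mathrm{diag}(d_j)\,U'\qquad\text{with}\qquad\sum_j\|d_j\|^2\le Cn\|X\|_F^2 .
$$

*Proof.* Let $u_l,u_i'\in\mathbb R^s$ be the rows of $U,U'$. For a small absolute constant $\varepsilon$, the following hold with high probability.

1. All $\|u_l\|^2$ and $\|u'_i\|^2$ are at most $Cs/n$.
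2. Every set $S$ of at most $\varepsilon m$ indices satisfies $\sum_{l\in S}u_lu_l^\top\preceq\frac12I$.
3. All $Y_{li}^2$ are at most $C\log n/n$, and each column of $Y$ has at most $\varepsilon m$ entries with $Y_{li}^2<c/n$.

For the first two properties, (G1) gives $s_{\min}(Z)\ge\sqrt m/2$. It also bounds every row of $Z$, and every submatrix with $\lfloor\varepsilon m\rfloor$ rows, after a union bound over at most $e^{\varepsilon m\log(e/\varepsilon)}$ submatrices. For the third, each column of $Y$ has the law of the first $m$ coordinates of $g/\|g\|$, with $g\sim\mathcal N(0,I_n)$. The upper bound is a Gaussian tail estimate. The probability that more than $\varepsilon m$ of these coordinates of $g$ lie in $[-t,t]$ is at most $2^mt^{\varepsilon m}$, which is exponentially small for a small constant $t$.

Fix $A$ with these properties. Let $M_l$ be the $s^2\times m$ matrix whose $i$-th column is $Y_{li}\,u_l\otimes u'_i$. For $E=\mathrm{diag}(\epsilon)$, the map $d\mapsto U^\top EY\mathrm{diag}(d)U'$ has matrix $\mathcal K=\sum_l\epsilon_lM_l$. It always satisfies $\|\mathcal K\|\le1$, because $\|Y\|\le1$. For independent random signs,

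$$
\mathbb E\,\mathcal K\mathcal K^\top=\sum_lM_lM_l^\top=\sum_i\Big(\sum_lY_{li}^2u_lu_l^\top\Big)\otimes u_i'u_i'^\top .
$$

By properties 2 and 3, each inner sum lies between $(c/n)I$ and $(C\log n/n)I$. Since $\sum_iu_i'u_i'^\top=I$, so does $\mathbb E\,\mathcal K\mathcal K^\top$.

The other variance is a Hadamard product:

$$
\sum_lM_l^\top M_l=\big(Y^\top\mathrm{diag}(\|u_l\|^2)Y\big)\circ\big(U'U'^\top\big).
$$

For positive semidefinite matrices, $\|P\circ P'\|\le\|P\|\max_iP'_{ii}$. By property 1, this variance has norm at most $Cs^2/n^2$.

Since $s^2\ge n\log n$, (T1) gives $\|\mathcal K\|^2\le R:=Cs^2n^{-2}\log n$ except with probability $n^{-10}$. Replace $\mathcal K\mathcal K^\top$ by zero on that exceptional event. This changes its mean by at most $n^{-10}$ in norm. Apply (T2) to $J$ independent truncated copies. As $J\ge CRn\log n$, we obtain $\sum_j\mathcal K_j\mathcal K_j^\top\succeq(c/n)I$ with positive probability. For such signs, the minimum-norm solution of $\sum_j\mathcal K_jd_j=\mathrm{vec}(X)$ has the stated bound. ∎

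### B.3 Proof of Theorem 2

**Part (a).** Take $s$ and $J$ as in Lemma 3, and apply that lemma to $X=-2\Sigma^{-1}H_s^{-1}\Sigma^{-1}$. By Lemma 1, all entries of the $d_j$ are at most $n^8$ in absolute value. Define

$$
B=\sum_{j=1}^J\big(F_1^\top E_jF_1\big)\big(F_2^\top\mathrm{diag}(d_j)F_2\big).
$$

Equation (5) gives $V^\top BV=H_s^{-1}$. Rounding the entries of the $d_j$ to multiples of $n^{-\nu-4}$ makes them short, and changes $B$ by at most $n^{-\nu-3}$.

On the standard network, each factor of $B$ has the form $\sum_it_iQ_i-n^{-5}(\sum_it_i)I$ with short $t_i$. The $J$ terms are computed separately from the same input and added to an accumulator. The resulting list is $n^{O(1)}$-bounded and has $L_B=O(n^{1/3}\log^3n)$. Lemma 2 gives the claim.

**Part (b).** Let $k$ and $s$ be the largest powers of two not exceeding $\sqrt N/32$ and $(nN)^{1/3}/32$, respectively. Then $k\le s\le n/32$. Put $\tau=n^{-7}$. Give each frame to one node, with $R_i=\tau I$. Add two nodes with Hessians $Q^\pm=\tau(2I\pm X)$ for each of the following symmetric matrices $X$:

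- the projector onto the first $k$ coordinates;
- the $k^2$ matrices $e_{k+j}e_l^\top+e_le_{k+j}^\top$, for $1\le j,l\le k$;
- the $\log_2n$ permutation matrices that flip one binary digit of the coordinate index, counted from zero.

Fill up to $N$ nodes with Hessian $\tau I$. This is a frame network with $\lambda\le2N\tau\le n^{-4}$. Each $X=(Q^+-Q^-)/(2\tau)$, and each short combination of such matrices, can be applied in $O(\log n)$ instructions.

Let $B$ equal $V_0^{-\top}H_s^{-1}V_0^{-1}$ in its top left $s\times s$ corner and zero elsewhere. Then $V^\top BV=H_s^{-1}$ and $\|B\|\le n^7$. Round its entries to multiples of $n^{-\nu-4}$, and divide the corner into $(s/k)^2$ tiles of size $k\times k$.

To apply a tile, move its source block to the first $k$ coordinates by digit flips, and project onto them. Then apply the combination of the second family whose coefficients are the entries of the tile. The result lies in coordinates $k+1,\dots,2k$, and further flips move it to its destination. This takes $O(\log^2n)$ instructions. The list is $n^{O(1)}$-bounded because the flips are orthogonal. Both $(s/k)^2$ and $n/s$ are $O((n^2/N)^{1/3})$, so Lemma 2 gives the claim.

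In both parts, $M$ depends only on $n$ and $\nu$. Hence so do the seven parameter values. ∎

## C Proof of the Exponential Separation

**The problem.** Let $D$ have rows $d_1^\top=e_1^\top$ and $d_j^\top=(e_j-e_{j-1})^\top$ for $j\ge2$. Then $D^{-1}$ computes prefix sums, and $\|D^{-1}\|\le n$.

The circuit of Brent and Kung (1982) computes prefix sums in place as follows. For $h=1,2,4,\dots,n/2$, add entry $j-h$ to entry $j$ for every positive multiple $j\le n$ of $2h$. Then, for $h=n/4,\dots,2,1$, add entry $j$ to entry $j+h$ for every positive multiple $j<n$ of $2h$. There are fewer than $2\log_2n$ rounds and fewer than $2n$ pairs. The pairs within a round are disjoint.

Put $\tau=n^{-\nu-5}$. Create $n$ chain nodes with $Q_j=d_jd_j^\top+\tau I$ and $q_j=-b_jd_j$. Add twin nodes with Hessians $\tau(2I\pm X)$ and zero linear terms for each $X=e_je_j^\top$, and for each $X=e_je_l^\top+e_le_j^\top$ with $\{j,l\}$ a pair of the circuit. Then $N\le7n$ and $H=D^\top D+\lambda I$, with $\lambda\le14n\tau$.

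**Part (a).** One round of the circuit is the matrix $I+XP$. Here $P$ projects onto the source entries, and $X$ is the sum of the symmetric matrices of the round's pairs. The transposed round has the same form, with sources and destinations exchanged. Each round has norm at most $2$ and takes $O(\log n)$ instructions.

Hence $-D^{-1}D^{-\top}q$ is computed by an $n^{O(1)}$-bounded program of length $O(\log^2n)$. This vector equals $w^*+\lambda(D^\top D)^{-1}w^*$, so its relative error is at most $14n^{-\nu-2}$. Also $\sum_j\|q_j\|\le\sqrt{2n}\|b\|$ and $\|w^*\|\ge\|b\|/(5n)$. Theorem 1 gives the claim.

**Part (b).** Let $b=e_1$. We show by induction that $w^k$ is supported on the first $k$ coordinates. Assume this for $w^0,\dots,w^k$.

By (2), $x_i^{k+1}$ lies in the smallest $Q_i$-invariant subspace containing $q_i,w^0,\dots,w^k$. For chain nodes and diagonal twins, this subspace is supported on the first $k+1$ coordinates. A twin for a pair $j<l$ can reach a later coordinate only if $j\le k$ and $l>k+1$, and then it reaches only coordinate $l$.

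For such a pair, let $\mathcal R$ be the reflection that negates coordinate $l$. It exchanges the two Hessians by conjugation and fixes $w^0,\dots,w^k$. By induction over the layers, the local vectors of the two twins are images of each other under $\mathcal R$. Indeed, as long as this holds their observations agree, so a shared policy gives them equal penalties, and (2) preserves the relation. Their contributions to coordinate $l$ of $w^{k+1}$ therefore cancel. This completes the induction.

Finally, $(D^\top D)^{-1}e_1=\mathbf 1$, so $\|w^*-\mathbf 1\|\le\lambda n^2\sqrt n=o(1)$. For $K\le n/2$, we conclude that $\mathrm{err}\ge1/\sqrt2-o(1)>1/2$. ∎

## D Proof of the Lower Bounds

### D.1 A Necessary Lemma

**Lemma 4.** *Let $O$ be a Haar orthogonal matrix of size $n=2m$. Let $\mathcal X,\mathcal Z$ be fixed $m$-dimensional affine subspaces with $\mathrm{dist}(0,\mathcal X)^2+\mathrm{dist}(0,\mathcal Z)^2=1$. Let $x^*$ be the almost surely unique point of $\mathcal X$ with $Ox^*\in\mathcal Z$. Suppose a randomized algorithm outputs $\hat x$ after at most $n/5$ adaptive products with $O$ or $O^\top$. Then, for large $n$ and $1\le t\le n$,*

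$$
\Pr\big[\|\hat x-x^*\|\le e^{-t}\big]\le Ce^{-ct^2}.
$$

*Proof.* We reveal two directions of $O$ per query. After $k$ queries, put $d=m-k$. We maintain subspaces $E,E'$ of dimension $2d$ such that $O$ is known on $E^\perp$ and is conditionally a uniform isometry from $E$ to $E'$. We also maintain known $d$-dimensional affine subspaces $f+X\subset E$ and $h+Z\subset E'$, with $f\perp X$ and $h\perp Z$, such that

$$
P_Ex^*\in f+X,\qquad OP_Ex^*\in h+Z.
$$

Here $P_E$ denotes orthogonal projection. The potential $\Phi=\|f\|^2+\|h\|^2$ starts at $1$.

*One query.* By symmetry, it suffices to consider a query $Ov$. Choose unit vectors $v_1\in X$ and $v_2\in E\cap X^\perp$ whose span contains $P_Ev$. Reveal $\xi_1=Ov_1$ and $\xi_2=Ov_2$, which form a uniform orthonormal pair in $E'$. Remove the two pairs from $E$ and $E'$.

Put $\gamma=\langle f,v_2\rangle$ and $Z_1=Z+\mathbb R\xi_1$. Since $\langle P_Ex^*,v_2\rangle=\gamma$, the invariant holds with the new affine subspaces

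$$
f-\gamma v_2+(X\cap v_1^\perp)\qquad\text{and}\qquad(h-\gamma\xi_2+Z_1)\cap\{\xi_1,\xi_2\}^\perp .
$$

Let $h'=h-P_{Z_1}h$ and $\beta=\|P_{Z_1}\xi_2\|^2$. The second subspace consists of the points $h'+z-\gamma\xi_2$ with $z\in Z_1\cap\xi_1^\perp$ and $\langle z,\xi_2\rangle=\gamma-\langle h',\xi_2\rangle$. It almost surely has dimension $d-1$. Such a point has squared norm $\|h'\|^2+\|z\|^2-\gamma^2$. Minimizing over $z$ gives

$$
\Phi^+=\Phi-2\gamma^2-\langle h,\hat\xi\rangle^2+\frac{(\gamma-\langle h',\xi_2\rangle)^2}{\beta},
$$

where $\hat\xi$ is the normalized projection of $\xi_1$ onto $E'\cap Z^\perp$. The vector $\hat\xi$ is uniform on the unit sphere of that space.

*Typical change.* Condition on the past and rescale so that $\Phi=1$. The inequality $u^2/\beta\ge4\gamma u-4\gamma^2\beta$ yields $\Phi^+\ge1+\Delta$, where

$$
\Delta=2\gamma^2(1-2\beta)-4\gamma\langle h',\xi_2\rangle-\langle h,\hat\xi\rangle^2 .
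$$

Given $\xi_1$, the vector $\xi_2$ is uniform on the sphere of a $(2d-1)$-dimensional space, and $\mathbb E\beta=d/(2d-1)$. Since $d\ge n/4$, we have $|\mathbb E\Delta|\le C/n$. Concentration on the sphere gives $\Pr[|\Delta|>u]\le Ce^{-cnu^2}$.

*Small values.* Projecting the second affine subspace onto $Z_1^\perp$ shows that

$$
\Phi^+\ge\|f\|^2-\gamma^2+\|h'-\gamma\zeta\|^2,\qquad\zeta=\xi_2-P_{Z_1}\xi_2.
$$

Given $\xi_1$, the vector $\zeta$ has density proportional to $(1-\|\zeta\|^2)^{(d-2)/2}$ on a $(d-1)$-dimensional unit ball. It therefore falls in any given ball of radius $u$ with probability at most $(Cu)^{d-1}$.

Let $u$ be small. If $|\gamma|\ge\sqrt u$, it follows that $\Pr[\Phi^+\le u^2]\le(C\sqrt u)^{d-1}$. If $|\gamma|<\sqrt u$, the event $\Phi^+\le u^2$ forces $\|h\|^2\ge\frac12$ and $\|h'\|\le2\sqrt u$. Then $\pm\hat\xi$ lies in a fixed cap of radius $O(\sqrt u)$, and the same bound holds. Integrating gives $\mathbb E(\Phi^+)^{-n/40}\le C^n$.

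*Negative moments.* Let $0\le p\le c_1n$ for a small constant $c_1$. On $\{|\Delta|\le\frac12\}$ we have $(\Phi^+)^{-p}\le e^{-p\Delta+p\Delta^2}$. By Cauchy–Schwarz and the subgaussian bound, this has expectation at most $e^{C(p+p^2)/n}$. By Cauchy–Schwarz and Jensen, the complementary event contributes at most $C^{p+1}e^{-cn}\le1/n$. Undoing the rescaling,

$$
\mathbb E\big[(\Phi^+/\Phi)^{-p}\mid\text{past}\big]\le e^{C(1+p^2)/n}.
$$

Make one last query at $\hat x$. The final potential satisfies $\mathbb E\Phi^{-p}\le e^{C(1+p^2)}$. Now $\hat x\perp E$, so

$$
\|\hat x-x^*\|^2\ge\|P_Ex^*\|^2\ge\max\{\|f\|^2,\|h\|^2\}\ge\Phi/2.
$$

Markov's inequality bounds the probability in the lemma by $e^{C(1+p^2)-pt}$. Taking $p$ to be a small constant multiple of $t$ completes the proof. ∎

### D.2 Proof of Theorem 4

Condition on $F_1$, and realize $F_2$ as the first $m$ rows of $O$. Then $x^*=A^{-1}e_n$ is an instance of Lemma 4. Indeed, take $\mathcal X=\ker F_1$, and let $\mathcal Z$ consist of the vectors whose first $m$ coordinates equal $e_m$.

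**A layer costs two queries.** Nodes that hold no row of $F_2$ have known data. At any other node $i$, each local vector is a combination, with known coefficients, of $w^0,\dots,w^k$ and the rows $a_j$ with $j\in I_i$. These rows are orthonormal. Hence, once the products $Aw^l$ are known, we can apply $Q_i$ and its resolvent in this representation and compute all observations. Forming $w^{k+1}$ takes one product with $O^\top$, and forming $Aw^{k+1}$ takes one with $O$.

**An accurate policy gives a very accurate solver.** We define two algorithms and analyze them on the event $\sigma_1^2\ge n^{-3}$ of Lemma 1. Write $w^*(b)=H^{-1}A^\top b$. Both algorithms draw $\theta$ once, start at $x=0$, and maintain $\varrho=e_n-Ax$.

Under (W), run the policy on the right-hand side $\varrho$ and add its output to $x$. With $e=x^*-x$, we have $w^*(\varrho)=e-\lambda H^{-1}e$. Each run therefore multiplies $\|e\|$ by at most $\frac12+\frac1n\le\frac23$. Perform $\lfloor n/(10K)\rfloor$ runs.

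Under (E), with probability at least $\frac34$ the drawn $\theta$ has expected progress at most $4n^{-3}$. For such $\theta$, a Gaussian right-hand side has $\mathrm{err}>100n^{-3}$ with probability at most $0.04$. In one trial, draw a fresh Gaussian $g$ and run the policy on $g+\varrho/(4\|\varrho\|)$ and on $g$. Let $z$ be $4\|\varrho\|$ times the difference of the outputs. Add $z$ to $x$ only if $\|\varrho-Az\|\le\|\varrho\|/2$.

The shifted Gaussian is within total variation $0.1$ of the standard one, and $\|H^{-1}A^\top\|\le n^{3/2}$. Thus $\|z-w^*(\varrho)\|\le C\|\varrho\|/n$ with conditional probability at least $\frac34$. Since $\|\varrho-Aw^*(\varrho)\|\le\|\varrho\|/n$, the trial is then accepted. Perform $\lfloor n/(20K)\rfloor$ trials. With probability at least $\frac23$, at least half of them are accepted.

Both algorithms use at most $n/5$ queries. Recall that $\|A^{-1}\|\le n^{3/2}$ and $K\le cn/\log n$ for a small $c$. In either case, with probability at least $\frac12$ under $\mathcal P$, the relevant algorithm reaches

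$$
\|x-x^*\|\le e^{-t},\qquad t=c_2n/K,
$$

for an absolute constant $c_2>0$.

**Change of measure.** Run the same algorithm with $\theta\sim\mathcal P_0$, and let $\pi_0(A)$ be its probability of reaching this accuracy given $A$. The prior is independent of $A$, so Lemma 4 gives $\mathbb E\pi_0(A)\le Ce^{-ct^2}$. Hence $\pi_0(A)\le e^{-ct^2/2}$ except with probability $Ce^{-ct^2/2}$. Since $t=\Omega(\log n)$, a union bound covers both algorithms and all depths.

For the remaining $A$, the data-processing inequality shows that every accurate $\mathcal P$ satisfies

$$
\mathbb D_{\rm KL}(\mathcal P\,\|\,\mathcal P_0)\ge\tfrac12\log\frac1{\pi_0(A)}-\log2\ge c\,\frac{n^2}{K^2}.\qquad∎
$$

### D.3 Proof of Corollary 1

For (a), take $\mathcal P_0=\mathcal P$. The bounds in (b) and (c) hold trivially when $K>cn/\log n$, so assume otherwise. For (b), take $\mathcal P_0$ uniform on the at most $2^{KW\ell}$ weight vectors. Theorem 4 gives $KW\ell\ge cn^2/K^2$.

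For (c), put $t_i=\mu_i/(1+\mu_i)$, $p_i=\mu_i/\sum_l\mu_l$ and $G_i=((1-t_i)Q_i+t_iI)^{-1}$. Then (3) reads

$$
d=-\alpha\sum_lp_l(1-t_l)G_lr_l,\qquad r_i^+=r_i-\alpha t_iG_ir_i+Q_id+\alpha p_i\sum_lt_lG_lr_l .
$$

On the standard network, $\|G_i\|\le n^5$. The layer map on $(w,r)$ therefore has norm $n^{O(1)}$ and is $n^{O(1)}$-Lipschitz in $(t,p,\alpha)$.

Let $\delta=n^{-CK}$. In each layer, sort the numbers $1,\mu_1,\dots,\mu_N$. Shrink every consecutive ratio larger than $1/\delta$ to $1/\delta$, keeping the number $1$ fixed. Then round the penalties to powers of $1+\delta$, and round $\alpha$ down to the grid $1+\delta\mathbb Z$. These operations change $(t,p,\alpha)$ by $O(N\delta)$ in each coordinate.

For large $C$, the output changes by at most $\|w^*\|/6$ for every $b$, because $\|w^*\|\ge n^{-2}\|b\|$. The rounded schedule thus satisfies (W). Its parameters lie in a set of size $2^{O(K\log n)}$ that depends only on $n$ and $K$. Theorem 4 with the uniform prior gives $nK^2\log n\ge cn^2/K^2$, which is the claim. ∎
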